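# Causal Mediation Analysis with Nonlinear Latent Confounding and No Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

When a latent variable confounds the mediator and the outcome, direct and indirect effects are usually identified through an exclusion restriction, heteroscedasticity or a proxy. In this article, we ask whether the confounding itself can identify them. We study the multiple-treatment model of Li, Liu, Geng and Murray (2020) with independent errors, where the mediator error is normal with unknown variance. We drop their exclusion restriction and allow the outcome to depend arbitrarily on the treatments and the mediator. We prove that the whole model is identified whenever the confounder acts on the outcome nonlinearly. No smoothness or support condition is needed, and the confounder and the outcome error may have any distributions with finite means. For linear confounding we find the exact identified set. We also show that under additive confounding of any dimension, the response to the mediator is identified up to an affine function, unless the characteristic function of the outcome has compact support.

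## 1 Introduction

Mediation analysis divides the effect of a treatment into a part that passes through an intermediate variable and a part that does not. Natural direct and indirect effects make this division precise (Robins and Greenland 1992; Pearl 2001). Their standard identification requires that all common causes of the mediator and the outcome be measured (Imai, Keele and Yamamoto 2010). Randomizing the treatment does not secure this.

When a common cause is latent, one can bound the effects (Ding and VanderWeele 2016) or look for extra variation. Such variation may come from treatment–covariate interactions (Small 2012) or from heteroscedasticity (Fulcher, Shi and Tchetgen Tchetgen 2019; Sun and Ye 2020). Recent work on related models uses distributional shifts (Tian and Zhi 2026) or a proxy (Vollmer, Pfister and Weichwald 2026). Li et al. (2020) obtain the variation from a vector $\mathbf Z$ of treatments. Their model is

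$$M=g_M(\mathbf Z)+U+\epsilon,\qquad Y=g_Y(\mathbf Z)+\beta M+h(U)+\eta, \tag{1}$$

where $U$ is latent and $h$ is unknown. They identify $\beta$ when some function of the treatments, such as a product, enters $g_M$ but is excluded from $g_Y$. The function $h$ is averaged out in their argument.

Two special cases of (1) have been studied without extra variation. The first has linear $h$. Non-normality then determines $\beta$ up to a finite ambiguity (Hoyer et al. 2008). Lewbel, Schennach and Zhang (2024) obtain point identification under a sign restriction and give the identified set in the normal case. The second case has $\beta=0$, which is the errors-in-variables model of Reiersøl (1950) and Schennach and Hu (2013). The confounder model of Janzing et al. (2009) and the deconvolution theory of Gassiat, Le Corff and Lehéricy (2022) likewise have no causal link between the observed variables. To our knowledge, no such result allows both an unknown causal response and an unknown nonlinear $h$.

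In this article, we ask whether nonlinearity of $h$ can replace the exclusion restriction. We show that it can when the errors are independent and $\epsilon$ is normal. The result holds for every non-affine measurable $h$, and with an arbitrary function $g_Y(\mathbf Z,M)$ in place of $g_Y(\mathbf Z)+\beta M$. It includes the case where all the latent variables are normal. Our assumptions do not nest those of Li et al., whose equations for the observed variables restrict only the conditional means of the errors. Like Gassiat et al., we compare two latent representations through Hadamard's factorization. Here the comparison leaves a quadratic term undetermined, and most of the work lies in removing it.

## 2 Preliminaries

### 2.1 Observed random variables

We observe treatments $\mathbf Z=(Z_1,\ldots,Z_J)$, a real mediator $M$ and a real outcome $Y$. Each treatment has finitely many levels, and every combination $\mathbf z$ has positive probability. The treatments may be correlated, and $J=1$ is allowed. We call the subpopulation with $\mathbf Z=\mathbf z$ a *cell*.

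### 2.2 Potential outcomes and assumptions

Write $M(\mathbf z)$ for the mediator under treatment $\mathbf z$, and $Y(\mathbf z,m)$ for the outcome when the mediator is also set to $m$. We assume no interference, and consistency: $M=M(\mathbf Z)$ and $Y=Y(\mathbf Z,M)$. A latent variable $U$ affects both $M$ and $Y$ and is independent of the treatments.

### 2.3 Definitions of direct and indirect effects

Let $\mu(\mathbf z,\mathbf z')=\mathrm E\{Y(\mathbf z,M(\mathbf z'))\}$. For $\mathbf z=(z_j,\mathbf z_{-j})$ and $\mathbf z^*=(z_j^*,\mathbf z_{-j})$, Li et al. define the conditional natural direct and indirect effects of $Z_j$ as

$$\mu(\mathbf z,\mathbf z)-\mu(\mathbf z^*,\mathbf z)\qquad\text{and}\qquad \mu(\mathbf z^*,\mathbf z)-\mu(\mathbf z^*,\mathbf z^*).$$

Their averages over the distribution of $\mathbf Z_{-j}$ are $NDE(z_j,z_j^*)$ and $NIE(z_j,z_j^*)$.

## 3 Methods

We first reduce the problem to a single cell. We then compare two models that fit the same data, derive the identification results, and give a consistent estimator.

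### 3.1 Causal models

We consider

$$M(\mathbf z)=g_M(\mathbf z)+U+\epsilon(\mathbf z),\qquad Y(\mathbf z,m)=g_Y(\mathbf z,m)+h(U)+\eta(\mathbf z), \tag{2}$$

where $g_M$, $g_Y$ and $h$ are unknown Borel functions. For each $\mathbf z$ we assume the following.

- The variables $\mathbf Z$, $U$, $\epsilon(\mathbf z)$ and $\eta(\mathbf z)$ are mutually independent.
- The variables $U$, $h(U)$ and $\eta(\mathbf z)$ have mean zero, and $g_Y(\mathbf z,M)$ is integrable.
- The error $\epsilon(\mathbf z)$ is normal with mean zero and unknown positive variance.

It follows that

$$\mu(\mathbf z,\mathbf z')=\mathrm E\{g_Y(\mathbf z,M)\mid \mathbf Z=\mathbf z'\}. \tag{3}$$

The mediator has a density in every cell. It therefore suffices to identify each function $g_Y(\mathbf z,\cdot)$ almost everywhere (a.e.).

### 3.2 SEMs for observed variables

Fix a cell, write $g=g_Y(\mathbf z,\cdot)$, and absorb the constant $g_M(\mathbf z)$ into $U$. The structural equation model (SEM) in that cell is

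$$M=U+\epsilon,\qquad Y=g(M)+V,\qquad \epsilon\sim N(0,\sigma^2)\ \text{ independent of }(U,V), \tag{4}$$

with $\sigma^2>0$. We call (4) a *general SEM* when the law of $(U,V)$ is unrestricted. This allows $U$ and $V$ to share any number of latent causes. It also allows a mediator error that merely has a normal component, since the remainder can be absorbed into $U$.

We call (4) a *one-factor SEM* if

$$V=h(U)+\eta,\qquad \eta\text{ is independent of }U,\qquad \mathrm E|U|<\infty,\qquad \mathrm E\,h(U)=\mathrm E\,\eta=0 .$$

Model (2) gives a one-factor SEM in each cell. Two SEMs are *equivalent* if they give the same law of $(M,Y)$.

We write $\varphi_X$ for the characteristic function of $X$, and $\hat\psi(\xi)=\int e^{i\xi s}\psi(ds)$ for the Fourier transform of a measure or density. We use four classical theorems; see Koosis (1998) for the last two.

- **Hadamard.** If two entire functions of order at most two have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most two.
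- **Hardy (1933).** If $|G(y)|\le Ce^{-\alpha y^2/2}$ and $|\hat G(\xi)|\le Ce^{-\alpha'\xi^2/2}$, where $\alpha,\alpha'>0$ and $\alpha\alpha'>1$, then $G=0$.
- **Fatou.** The Poisson integral of an integrable function tends to that function nontangentially a.e.
- **Luzin–Privalov.** A function analytic in a strip vanishes identically if its nontangential limit is zero on a boundary set of positive measure.

### 3.3 Equivalence between two SEMs

The following lemma recovers a function from its complex exponentials.

**Lemma 1.** *Let $F$ be a real measurable function on an open interval $O$, and let $u\neq0$. Suppose that $e^{iuF/n}=E_n$ a.e. on $O$ for $n=1,2,\ldots$.*

*(a) If every $E_n$ is continuous and $\alpha_1$ is a continuous argument of $E_1$, then $F-\alpha_1/u$ is a.e. constant.*

*(b) If $O=\mathbb R$ and every $E_n$ is a ratio of entire functions of order at most two, then $F$ is a.e. a polynomial of degree at most two.*

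*Proof.* (a) Let $\alpha_n$ be a continuous argument of $E_n$. Since $E_n^n=E_1$, the function $n\alpha_n-\alpha_1$ is constant. Hence $\exp\{i(uF-\alpha_1)/n\}$ is a.e. constant. Outside one null set, any two values of $uF-\alpha_1$ therefore differ by a multiple of $2\pi n$ for every $n$. They must be equal.

(b) The identity $E_n^n=E_1$ extends to $\mathbb C$. The order of a zero or pole of $E_1$ would be divisible by every $n$, so no $E_n$ has zeros or poles. By Hadamard's theorem, $E_1$ is the exponential of a polynomial of degree at most two. Now apply (a). ∎

Consider two equivalent SEMs. We mark the second with tildes, denote its mediator error variance by $\tau^2$, and put $q=g-\tilde g$.

**Theorem 1.** *For two equivalent general SEMs, $q$ is a.e. a polynomial $q_0+q_1x+q_2x^2$. If $\varphi_Y$ does not have compact support, then $q_2=0$.*

*Proof.* Let $n_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$. For real $t$, define

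$$\Phi_t(x)=\mathrm E\{e^{itV}n_{\sigma^2}(x-U)\}.$$

This function is entire of order at most two, because $|\Phi_t(x+iy)|\le Ce^{y^2/(2\sigma^2)}$. For every Borel set $A$,

$$\mathrm E\{e^{itY}1(M\in A)\}=\int_A e^{itg(x)}\Phi_t(x)\,dx. \tag{5}$$

Equivalence thus gives, for each $t$,

$$\tilde\Phi_t(x)=e^{itq(x)}\Phi_t(x)\quad\text{for a.e. }x. \tag{6}$$

For small $t$ we have $\int\Phi_t=\varphi_V(t)\ne0$, so $\Phi_t\not\equiv0$. Lemma 1(b) proves the first claim. Consequently (6) holds for all complex $x$.

Suppose that $q_2\ne0$. Translate $M$, $U$ and $\tilde U$ by a common constant so that $q_1=0$. We use Hardy's theorem in the way familiar from the free Schrödinger equation (Escauriaza et al. 2008). Fix $t\neq0$, and put $\kappa=tq_2$ and $G(y)=\hat\Phi_t(y)e^{-iy^2/(4\kappa)}$. Then $|G(y)|\le e^{-\sigma^2y^2/2}$.

The Fourier transform of $e^{i\kappa x^2}$ is a nonzero multiple of $e^{-i\xi^2/(4\kappa)}$. By (6), the modulus of the Fourier transform of $\tilde\Phi_t$ at $2\kappa\xi$ is therefore a nonzero constant times $|\hat G(\xi)|$. Hence $|\hat G(\xi)|\le Ce^{-4\kappa^2\tau^2\xi^2/2}$.

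If $2\sigma\tau|tq_2|>1$, Hardy's theorem gives $\Phi_t=0$, and then (5) gives $\varphi_Y(t)=0$. So $\varphi_Y$ has compact support. ∎

The proviso in Theorem 1 is mild. It holds, for instance, when $\mathrm E\,e^{c|Y|}<\infty$ for some $c>0$. The only feature of $g$ that general confounding can then hide, apart from its level, is a linear term. That term is all of the mediator effect in model (1), and we turn to it next.

### 3.4 Identification of parameters

**Condition 1.** *There are no constants $c_0,c_1$ such that $h(U)=c_0+c_1U$ almost surely.*

The condition allows $U$ to be discrete, continuous or singular, and it allows $h$ to be discontinuous. We impose it only on the true model.

**Theorem 2.** *Suppose that a one-factor SEM satisfies Condition 1. Then every equivalent one-factor SEM has the same $\sigma^2$, the same laws of $U$ and $\eta$, the same $g$ a.e., and the same $h$ almost surely under the law of $U$. In particular, under model (2) and Condition 1, all natural direct and indirect effects are identifiable.*

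The proof needs some notation and two lemmas. Take any two equivalent one-factor SEMs, and put

$$H(s)=h(\sigma^2s),\qquad K(s)=\tilde h(\tau^2s),\qquad w=\tau^{-2}-\sigma^{-2}.$$

Define a finite positive measure by

$$\nu(A)=\sigma^{-1}\mathrm E\{e^{-U^2/(2\sigma^2)}1(U/\sigma^2\in A)\},$$

and define $\tilde\nu$ in the same way from $\tilde U$ and $\tau$. For $R\ge0$,

$$\int (1+|H(s)|)\,e^{R|s|}\,\nu(ds)\le Ce^{R^2/(2\sigma^2)}, \tag{7}$$

and the analogous bound holds for $K$ and $\tilde\nu$. The functions

$$a_t(x)=\int e^{xs+itH(s)}\nu(ds),\qquad b_t(x)=\int e^{xs+itK(s)}\tilde\nu(ds)$$

are therefore entire in $x$ and continuously differentiable in $t$. For every $t$ they are transforms of nonzero measures, so neither vanishes identically. Moreover,

$$\Phi_t(x)=(2\pi)^{-1/2}e^{-x^2/(2\sigma^2)}\varphi_\eta(t)\,a_t(x).$$

Choose $t_0>0$ so that $\varphi_\eta$ and $\varphi_{\tilde\eta}$ have no zeros in $(-t_0,t_0)$, and let $\rho=\varphi_\eta/\varphi_{\tilde\eta}$ there. This function is continuously differentiable, with $\rho(0)=1$ and $\rho'(0)=0$. Equation (6) becomes

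$$b_t(x)=\rho(t)\exp\{wx^2/2+itq(x)\}\,a_t(x),\qquad x\in\mathbb C,\ |t|<t_0 . \tag{8}$$

As before, we translate the mediator so that $q_1=0$ whenever $q_2\neq0$.

**Lemma 2.** *If $w\ge0$ and $(w,q_1,q_2)\neq(0,0,0)$, then $K$ is $\tilde\nu$-a.e. a polynomial of degree at most two.*

*Proof.* Put $\lambda=w+2itq_2$ and $\rho_1(t)=\rho(t)e^{itq_0}$. At $x=i\xi$, equation (8) reads

$$b_t(i\xi)=\rho_1(t)\exp(-\lambda\xi^2/2-tq_1\xi)\,a_t(i\xi). \tag{9}$$

*Case 1: $(w,q_2)\ne(0,0)$.* Let $0<t<t_0$. Either $\operatorname{Re}\lambda>0$, or $\lambda$ is a nonzero imaginary number and $q_1=0$. In both situations, Fourier inversion of (9) shows that the measure $e^{itK}\tilde\nu$ has the density

$$B_t(s)=\rho_1(t)\int n_\lambda(s-r-itq_1)\,e^{itH(r)}\nu(dr).$$

Since $\operatorname{Re}(1/\lambda)\ge0$, the kernel is bounded for complex $s$ by $\exp\{C(1+|s|^2)+C(1+|s|)|r|\}$. By (7), $B_t$ is entire of order at most two. It is not identically zero, so $\tilde\nu$ has the a.e. positive density $|B_t|$. For small $u>0$ we then have $e^{iuK}=B_{t+u}/B_t$ a.e., and Lemma 1(b) applies.

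*Case 2: $w=q_2=0$ and $q_1\ne0$.* Multiplying $Y$ by a nonzero constant, we may assume that $q_1=-1$. Then

$$b_t(i\xi)=\rho_1(t)e^{t\xi}a_t(i\xi).$$

At $t=0$ this gives $\tilde\nu=\nu$. Differentiating at $t=0$ shows that $\xi\hat\nu(\xi)$ is the Fourier transform of a finite measure. Thus the distributional derivative of $\nu$ is a finite measure, and $\nu$ has a density $f$.

Let $0<t<t_0$. Both $a_t(i\xi)$ and $e^{t\xi}a_t(i\xi)$ are bounded in $\xi$. Hence

$$A_t(s)=\frac1{2\pi}\int e^{-i\xi s}a_t(i\xi)\,d\xi,\qquad B_t(s)=\frac1{2\pi}\int e^{-i\xi s}b_t(i\xi)\,d\xi$$

are analytic in $0<\operatorname{Im}s<t$ and $-t<\operatorname{Im}s<0$, respectively, and

$$B_t(s)=\rho_1(t)A_t(s+it). \tag{10}$$

The difference between $A_t(x+iy)$ and the Poisson integral of $fe^{itH}$ is

$$\frac1{2\pi}\int_0^\infty e^{-i\xi x}(e^{\xi y}-e^{-\xi y})\,a_t(i\xi)\,d\xi ,$$

which tends to zero uniformly in $x$ as $y\downarrow0$. By Fatou's theorem, $A_t$ has nontangential limit $fe^{itH}$ a.e. on the real line. In the same way, $B_t$ has limit $fe^{itK}$ from below. Neither function is identically zero, so $f>0$ a.e. by the Luzin–Privalov theorem.

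Now restrict $t$ and $t'$ to the rationals in $(t_0/2,t_0)$. Let $\Omega_\pm=\{s:0<\pm\operatorname{Im}s<t_0/2\}$. Comparing boundary values, the Luzin–Privalov theorem gives

$$A_tA_{t'}=A_{(t+t')/2}^2\ \text{ on }\Omega_+,\qquad B_tB_{t'}=B_{(t+t')/2}^2\ \text{ on }\Omega_- .$$

The logarithmic derivatives in $s$ thus have zero second differences along every equally spaced rational grid of $t$. They are therefore affine in rational $t$:

$$A_t'/A_t=R_0+itR_1,\qquad B_t'/B_t=S_0+itS_1 .$$

Here $R_0,R_1$ are meromorphic on $\Omega_+$, and $S_0,S_1$ are meromorphic on $\Omega_-$. By (10),

$$S_0(s)+(\zeta-s)S_1(s)=R_0(\zeta)+(\zeta-s)R_1(\zeta)$$

whenever $s\in\Omega_-$ and $\zeta=s+it\in\Omega_+$, away from poles. For fixed $s$, these points $\zeta$ accumulate in $\Omega_+$, so the identity holds throughout $\Omega_-\times\Omega_+$. Applying $\partial_s\partial_\zeta$ gives $S_1'(s)=-R_1'(\zeta)$. Both sides are constant, so $S_1$ has a polynomial primitive $Q$ of degree at most two.

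For small rational $u>0$, it follows that $B_{t+u}/B_t=C_ue^{iuQ}$ for a constant $C_u$. Taking boundary values gives $e^{iuK}=C_ue^{iuQ}$ a.e. Lemma 1(b) completes the proof. ∎

**Lemma 3.** *Let $(w,q_1,q_2)\ne(0,0,0)$, with $w$ of either sign. If $K(s)=k_0+k_1s+k_2s^2$ holds $\tilde\nu$-a.e., then $H$ is $\nu$-a.e. affine.*

*Proof.* Write $\theta=it$, $\lambda=w+2\theta q_2$, $\psi_t=e^{\theta H}\nu$ and $D=d/ds$.

*Step 1: a differential equation.* Since $K$ is a polynomial, $\partial_\theta b_t=K(\partial_x)b_t$. Substituting (8) gives

$$\partial_\theta a_t=\{K(\partial_x+\lambda x+\theta q_1)-q(x)-\partial_\theta\log\rho\}\,a_t .$$

On $\psi_t$, the operator $\partial_\theta$ acts as multiplication by $H$, the operator $\partial_x$ as multiplication by $s$, and multiplication by $x$ as $-D$. Uniqueness of Fourier transforms yields the distributional equation

$$cD^2\psi_t+dD\psi_t+\{K(s+\theta q_1)-H(s)\}\psi_t=r(t)\psi_t, \tag{11}$$

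where $r(t)$ does not depend on $s$, and

$$c=k_2\lambda^2-q_2,\qquad d=q_1-\lambda K'(s+\theta q_1).$$

As a polynomial in $\theta$, $c$ vanishes identically exactly when $q_2=k_2w=0$. In that case $d$ is the constant $q_1-wk_1$. If this constant is also zero, then $w\ne0$, since otherwise $w=q_1=q_2=0$. Hence $k_2=0$, and (11) at $t=0$ shows that $H-K$ is $\nu$-a.e. constant, as required.

We may therefore assume that, for all $t$ in some interval $(0,t_1)$, equation (11) has a fixed order $j\in\{1,2\}$. Its leading coefficient is nonzero and does not depend on $s$.

*Step 2: regularity.* If $j=1$, then $D\psi_t$ is a finite measure that is absolutely continuous with respect to $\nu$. So $\psi_t$ is a function, $\nu$ has a density, and $\psi_t$ is absolutely continuous.

If $j=2$, then $D(cD\psi_t+d\psi_t)$ is such a measure. Thus $D\psi_t$ is a locally finite measure, so $\psi_t$ is a locally bounded function and $\nu$ has a density. It follows in turn that $cD\psi_t+d\psi_t$, $\psi_t$ and $D\psi_t$ are locally absolutely continuous.

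In both cases $\nu$ has the continuous density $f=|\psi_t|$. Let $O$ be a component of $\{f>0\}$, and let $\ell=\log f$ on $O$. Apply Lemma 1(a) to the functions $\psi_{t/n}/f$. After a change of $H$ on a null set, $H$ and $\ell$ have locally absolutely continuous derivatives of order $j-1$ on $O$.

Put $p=\ell'+\theta H'$. Dividing (11) by $\psi_t=e^{\ell+\theta H}$ gives

$$c(p'+p^2)+dp+K(s+\theta q_1)-H(s)=r(t)\quad\text{a.e. on }O, \tag{12}$$

where the first term is absent if $j=1$. The left side is a polynomial in $\theta$ of degree at most four. Interpolation at five values of $t$ shows that each of its coefficients is a.e. constant on $O$.

*Step 3: the first-order case.* The coefficients of $\theta$ and $\theta^0$ in (12) show that $dH'+q_1K'$ and $d\ell'+K-H$ are constant. So on $O$, $H$ is a polynomial of degree at most two with quadratic coefficient $-q_1k_2/d$, and $\ell$ is a polynomial of degree at most three.

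The continuous function $f$ would vanish at a finite endpoint of $O$, whereas $e^\ell$ cannot. Hence $O=\mathbb R$. Integrability of $f$ excludes a cubic term in $\ell$, so $K-H$ has no quadratic term. If $k_2\neq0$, then $w=0$ and $d=q_1$, and that term would be $2k_2s^2$. Therefore $k_2=0$ and $H$ is affine.

*Step 4: the second-order case.* If $k_2q_2\ne0$, the coefficient of $\theta^4$ in (12) is $4k_2q_2^2(H')^2$. If $k_2q_2=0$, then $c$ is a nonzero constant, and the coefficient of $\theta^2$ is

$$c(H')^2-2(wk_2q_1+q_2k_1)H'+k_2q_1^2 .$$

Either way, the continuous function $H'$ takes at most two values on $O$. So $H$ is affine on $O$.

It remains to show that $O=\mathbb R$. Suppose that $s_0$ is a finite endpoint of $O$, so that $\psi_t(s_0)=0$. On $O$, equation (11) is now a linear equation with polynomial coefficients and a constant nonzero leading coefficient. Its solution $\psi_t$ is nonzero on $O$ and continuously differentiable on $\mathbb R$. Uniqueness for the initial value problem forces $\psi_t'(s_0)\ne0$.

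Thus, for every $t\in(0,t_1)$, the unimodular function $\psi_t/f$ has opposite one-sided limits at $s_0$. But $\psi_t/f=(\psi_{t/2}/f)^2$, and the right side has equal one-sided limits. This contradiction shows that $O=\mathbb R$. ∎

*Proof of Theorem 2.* Label the two equivalent SEMs so that $w\ge0$. Suppose that $(w,q_1,q_2)\ne(0,0,0)$. By Lemma 2, $K$ is a polynomial of degree at most two. By Lemma 3, $H$ is affine. Applying Lemma 3 with the two SEMs interchanged shows that $K$ is affine too. So neither SEM satisfies Condition 1.

Under Condition 1 we must therefore have $w=q_1=q_2=0$, and in particular $\sigma=\tau$. Equation (8) at $t=0$ gives $\nu=\tilde\nu$, so $U$ and $\tilde U$ have the same law. Its derivative at $t=0$ gives $K=H+q_0$ $\nu$-a.e. Both $h(U)$ and $\tilde h(\tilde U)$ have mean zero, so $q_0=0$. Hence $\tilde h=h$ and $\tilde g=g$.

Finally, (6) now reads $\varphi_{\tilde\eta}(t)a_t=\varphi_\eta(t)a_t$ for all real $t$. Since $a_t\not\equiv0$, the laws of $\eta$ and $\tilde\eta$ agree. Applying this in each cell and using (3) identifies the natural effects. ∎

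The proof uses one cell at a time. The conclusion therefore also holds when $h$ depends on $\mathbf z$, provided that Condition 1 holds in each cell.

### 3.5 The identified set under linear confounding

For a random variable $X$, let $v(X)$ be the largest $v\ge0$ for which $\varphi_X(s)e^{vs^2/2}$ is a characteristic function. This is the variance of the largest normal component of $X$. The admissible values of $v$ form a bounded interval, which is closed by Lévy's continuity theorem.

**Theorem 3.** *Suppose that a one-factor SEM has $h(U)=\gamma(U-\mathrm EU)$, with $\gamma=0$ if $U$ is degenerate. The response functions of the equivalent one-factor SEMs are, up to null sets, exactly*

$$\tilde g(m)=g(m)+b(m-\mathrm EM),\qquad b\in\mathcal B,$$

*where $\mathcal B$ is as follows.*

*(a) If $M$ is not normal and $\gamma\neq0$, then $\mathcal B$ is the closed interval with endpoints*

$$-\frac{v(\eta)}{\gamma\sigma^2}\qquad\text{and}\qquad\frac{\gamma\,v(U)}{\sigma^2+v(U)} .$$

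*(b) If $M$ is normal, and either $\gamma\ne0$ or $v(\eta)>0$, then $\mathcal B=\mathbb R$.*

*(c) In all other cases, $\mathcal B=\{0\}$.*

*Proof.* The proof of Theorem 2 shows that an equivalent SEM either coincides with the given one or has affine $\tilde h$. Let $\tilde\gamma$ be the slope of $\tilde h$. Then $H$ and $K$ have slopes $h_1=\gamma\sigma^2$ and $k_1=\tilde\gamma\tau^2$.

Let $L=\log a_0$ on the real line. Since $b_0=e^{wx^2/2}a_0$, differentiating (8) at $t=0$ gives

$$(k_1-h_1)L'(x)=q(x)-wk_1x+\text{constant}. \tag{13}$$

If $k_1=h_1$, then $q$ is affine with slope $w\gamma\sigma^2$. Otherwise $L'$ is a polynomial of degree at most two. It is nondecreasing because $L$ is convex, so it is affine. Then $q$ is again affine, and $M$ is normal because its density is proportional to $e^{-x^2/(2\sigma^2)+L(x)}$. In both cases $\mathrm E\,q(M)=0$, so $\tilde g$ has the stated form. From now on, take $\mathrm EM=0$.

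Suppose that $M$ is not normal. Then $k_1=h_1$, so

$$\tilde\gamma=\gamma\sigma^2/\tau^2,\qquad b=\gamma(1-\sigma^2/\tau^2)=\gamma-\tilde\gamma .$$

The pair $(M,\,Y-g(M)-\gamma M)$ equals $(U+\epsilon,\,\eta-\gamma\epsilon)$ in the first SEM and $(\tilde U+\tilde\epsilon,\,\tilde\eta-\tilde\gamma\tilde\epsilon)$ in the second. Their characteristic functions agree exactly when

$$\varphi_{\tilde U}(s)=\varphi_U(s)e^{(\tau^2-\sigma^2)s^2/2},\qquad \varphi_{\tilde\eta}(t)=\varphi_\eta(t)e^{\gamma^2\sigma^2(\sigma^2/\tau^2-1)t^2/2}.$$

Such laws exist exactly when $\tau^2-\sigma^2\le v(U)$ and $\gamma^2\sigma^2(\sigma^2/\tau^2-1)\le v(\eta)$. This gives (a) when $\gamma\neq0$, and $\mathcal B=\{0\}$ when $\gamma=0$.

Suppose next that $M$ is normal, and rescale it to have variance one. Then $U$ and $\tilde U$ are normal, possibly degenerate. We can write

$$Y-g(M)=\gamma(1-\sigma^2)M+W,$$

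where $W$ is independent of $M$ and $v(W)=v(\eta)+\gamma^2\sigma^2(1-\sigma^2)$. Make the same decomposition in the second SEM. A suitable $\tilde\eta$ exists exactly when

$$b+\tilde\gamma(1-\tau^2)=\gamma(1-\sigma^2),\qquad \tilde\gamma^2\tau^2(1-\tau^2)\le v(W).$$

If $v(W)>0$, every $b$ is attained by taking $\tau^2$ small. If $v(W)=0$, then $\gamma=0$ and $\tilde\gamma(1-\tau^2)=0$, so $b=0$. ∎

The alternatives in Theorem 3 come from moving normal components between latent variables. This mechanism is known in linear models (Reiersøl 1950; Lewbel et al. 2024). The theorem adds that no other alternatives appear when $g$ and $h$ range over all measurable functions.

If the error laws are the same in all cells, one alternative can be used in all cells at once. It changes $NIE(z_j,z_j^*)$ by

$$b\,\mathrm E\{g_M(z_j,\mathbf Z_{-j})-g_M(z_j^*,\mathbf Z_{-j})\}$$

and changes $NDE(z_j,z_j^*)$ by the opposite amount.

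### 3.6 Estimation

Identification gives consistency by the usual minimum distance argument. Consider one-factor SEMs with continuous $g$ and $h$. Use locally uniform convergence for these functions, weak convergence for the latent laws, and ordinary convergence for $\sigma^2$. Let $\Theta$ be a compact set of such SEMs that contains the true SEM of each cell.

Given an independent sample, choose in each cell a member of $\Theta$ whose law of $(M,Y)$ is closest to the empirical law in the Prokhorov metric. Call its response function $\hat g_Y(\mathbf z,\cdot)$. Estimate $\mu(\mathbf z,\mathbf z')$ by averaging $\hat g_Y(\mathbf z,M_i)$ over cell $\mathbf z'$.

**Corollary 1.** *Under Condition 1, $\hat g_Y(\mathbf z,\cdot)\to g_Y(\mathbf z,\cdot)$ locally uniformly, almost surely. If the response functions in $\Theta$ satisfy $|g|\le\bar g$ with $\mathrm E\,\bar g(M)<\infty$, the resulting estimators of the natural effects are strongly consistent.*

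*Proof.* The map from $\Theta$ to the law of $(M,Y)$ is continuous by the extended continuous mapping theorem. The empirical law converges almost surely to the true law, and hence so does the fitted law. Every limit point of the fitted SEMs is thus equivalent to the true SEM, and has the true $g$ by Theorem 2. Compactness gives the first claim.

The average of $|\hat g-g|(M_i)$ over a cell is at most $\sup_{|m|\le R}|\hat g-g|(m)$ plus twice the average of $\bar g(M_i)1(|M_i|>R)$. Letting the sample size and then $R$ tend to infinity, and using the strong law in (3), gives the second claim. ∎

## 4 Examples

We give three exact examples: an explicit identification formula, an application to the simulation design of Li et al., and a failure of identification without normality.

**Example 1: a closed form.** Let $U$ be nondegenerate and normal with mean zero. Let $h(u)=\gamma_0+\gamma_1u+\gamma_2u^2$ with $\gamma_2\ne0$, and let $g$ be arbitrary. Given $M=m$, we have $U=\alpha m+\omega N$, where $\alpha,\omega>0$ are constants and $N$ is standard normal. Put $\delta(m)=\omega h'(\alpha m)$ and $c=\gamma_2\omega^2$. Then

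$$h(U)=\frac{\delta(m)^2}{4c}+\delta(m)N+cN^2+\text{constant}.$$

Assume $\mathrm E|\eta|^3<\infty$, and let $\kappa_2(m)$ and $\kappa_3(m)$ be the second and third cumulants of $Y$ given $M=m$. Up to additive constants, they equal $\delta(m)^2$ and $6c\,\delta(m)^2$. So $\kappa_3$ is an affine function of the nonconstant function $\kappa_2$, with observable slope $R=6c$. Therefore

$$g(m)=\mathrm E(Y\mid M=m)-\frac{3}{2R}\,\{\kappa_2(m)-\mathrm E\,\kappa_2(M)\}.$$

The confounding bias is a multiple of the centered conditional variance, and the conditional third cumulant reveals the multiple.

**Example 2: the design of Li et al.** Their simulations take $U$, $\epsilon$ and $\eta$ standard normal, with $h(U)=2U$ and $\beta=1$. By Theorem 3(b), every real value of $\beta$ fits the data once the exclusion restriction is removed.

If $U$ is instead bounded and nondegenerate, then $v(U)=0$. Theorem 3(a) gives the identified set $[1/2,1]$ for $\beta$.

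If $U$ stays normal but $h(U)=2U+c(U^2-1)$ with any $c\neq0$, Theorem 2 identifies the whole model.

**Example 3: exponential mediator errors.** Let $\chi(u)=\sqrt{1+u^2}$ and $|b|>1$. Let $U_b$ have density proportional to $e^{-\chi(u)}\{1-\chi'(u)/b\}$. Let $T$ be standard exponential and $\eta$ standard normal, with all three independent. Put

$$M=U_b+T/b,\qquad Y=bM+\{\chi(U_b)-bU_b\}+\eta .$$

Then $(M,Y-\eta)=(U_b+T/b,\ \chi(U_b)+T)$. Since $\chi(u)-bu$ is a strictly monotone bijection of $\mathbb R$, the map $(u,t)\mapsto(u+t/b,\ \chi(u)+t)$ is a bijection from $\mathbb R\times(0,\infty)$ onto $\{(m,y):y>\chi(m)\}$. Its Jacobian is $1-\chi'(u)/b$. Hence $(M,Y-\eta)$ has density proportional to $e^{-y}1\{y>\chi(m)\}$, whatever the value of $b$.

After centering, each of these models has independent errors and a smooth, strictly convex $h$. Yet they all give the same law of $(M,Y)$, so even the sign of the mediator effect is undetermined. Normality of $\epsilon$ therefore cannot simply be deleted from Theorem 2.

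## 5 Conclusion

We have shown that nonlinear confounding can take the place of an exclusion restriction in mediation analysis. With independent errors and a normal mediator error, it identifies the response function, the confounding function and the latent distributions. Under linear confounding only a slope can remain undetermined, and we have found its exact range.

The result depends on normality of the mediator error and on additive confounding. Example 2 also shows that identified models come arbitrarily close to unidentified ones, so estimation may be imprecise when $h$ is nearly affine. We have proved consistency but no rate of convergence. Rates, vector mediators, and a description of all mediator error laws for which Theorem 2 holds remain open.
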